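# Simultaneous Local Oracle Inequalities for Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction of $n$ small area means from independent normal direct estimates with known variances is considered, when the regression and the amount of shrinkage may both vary with the covariates. One predictor is constructed, with no bandwidth to choose. For every fixed population and every ball in the covariate space, its standardized mean squared error (MSE), summed over the ball, is at most $C\log n$ above that of the best composite estimator with polynomial mean and variance functions for that ball. The constant depends only on the number of covariates and the polynomial degrees. No linking model is assumed, and the means, covariates and design variances are unrestricted. When the covariates are distinct, no predictor has a remainder below $(2-o(1))\log n$. A second predictor, obtained nonconstructively, matches on every ball the best Bayes rule from a local location-scale family of arbitrary shape, up to $O\{\log^3 n\,(\log\log n)^2\}$. There the competing priors have polynomially bounded centers and supports of width $O(\sqrt{\log n})$, in standard error units.

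Keywords: Fay–Herriot model, Local adaptation, Variance function, Empirical Bayes.

## 1 Introduction

Small area estimates are produced for a whole population, but most users consult only one part of it, such as a region or a range of community sizes. A composite estimator that is well tuned overall may shrink the areas in that part toward the wrong value, or by the wrong amount. Mukhopadhyay and Maiti (2006) let both the mean and the between area variance in the model of Fay and Herriot (1979) be smooth functions of the covariates, and fitted both by local polynomials. Their ideal was to choose the bandwidths locally so as to minimize the MSE of prediction. Finding this difficult, they recommended a stagewise asymptotic rule. They also pointed to an empirical Bayes extension.

In this article we ask whether one set of estimates can be nearly optimal at every location and every bandwidth at once, whether or not the model holds. For normal sampling errors with known variances, and for MSE summed over neighborhoods, we show that it can, and we find the order of the price.

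Existing oracle inequalities for shrinkage concern the total risk over all areas. See Xie et al. (2012), Weinstein et al. (2018), Ignatiadis and Wager (2019) and, closest to our setting, Ghosh et al. (2025). The last paper gives sharp inequalities with fast rates for nonparametric mean and variance functions, with fixed means and possibly non-normal errors. The aggregation bounds of Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) also concern the total risk. Such a bound allows a loss in one region to be offset by a gain in another.

Theories of local bandwidth selection (Lepski et al., 1997; Cai and Low, 2005) control local risks up to a multiplicative factor. Here the whole gain from shrinkage is typically a constant factor, so the leading constant must be one. Guarantees for overlapping groups or intervals are known in learning theory (Freund et al., 1997; Hazan and Seshadhri, 2009; Tosh and Hsu, 2022; Chatterjee and Goswami, 2023), and we borrow a weight update from that literature. Its predictions do not use the response being predicted, whereas a composite estimator must. To our knowledge, no simultaneous local inequality of the kind proved here was available for shrinkage estimators.

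Section 2 defines the local regret and constructs the predictor. Section 3 proves upper and lower bounds of order $\log n$. Section 4 derives the consequences under the nonparametric mixed model, using two moments of the random effects. Section 5 treats nonlinear empirical Bayes rules, and Section 6 concludes.

## 2 Framework for Local Composite Estimation

Area $i=1,\dots,n$ has a covariate $x_i\in\mathbb R^d$, a mean $\theta_i$ and a direct estimate

$$y_i=\theta_i+e_i,\qquad e_i\overset{ind}{\sim}N(0,D_i),\tag{1}$$

where $D_i>0$ is known. Except in Section 4, $\theta\in\mathbb R^n$ is fixed. A mean function $m$ and a variance function $v$ define the composite estimator

$$\theta_i^{m,v}=y_i-B_i(v)\{y_i-m(x_i)\},\qquad B_i(v)=\frac{D_i}{D_i+\max\{v(x_i),0\}}.\tag{2}$$

A *window* is a set $R$ of areas. The standardized MSE of a predictor on $R$ is

$$\mathrm{MSE}_R(\tilde\theta)=\sum_{i\in R}D_i^{-1}E_\theta(\tilde\theta_i-\theta_i)^2 .$$

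Let $\mathcal W$ be a nonempty family of windows, and let $\mathcal M$ and $\mathcal V$ be linear spaces of functions. The *local regret* of $\tilde\theta$ is

$$\Delta(\tilde\theta)=\sup_{\theta\in\mathbb R^n}\ \max_{R\in\mathcal W}\Big\{\mathrm{MSE}_R(\tilde\theta)-\inf_{m\in\mathcal M,\,v\in\mathcal V}\mathrm{MSE}_R(\theta^{m,v})\Big\}.\tag{3}$$

The oracle in (3) knows $\theta$ and chooses a new pair $(m,v)$ for each window. It may therefore treat one area differently in different windows. The predictor must report one value per area.

In the *local polynomial case*, $\mathcal M$ and $\mathcal V$ are the polynomials of degrees at most $p_1$ and $p_2$, and $\mathcal W$ consists of all sets

$$\{i:\ |x_i-x|\le h,\ D_i\ge t\},\qquad x\in\mathbb R^d,\quad h,t\ge0 .$$

We use two standard consequences of Sauer's lemma (Dudley, 1999, Chapter 4). First, balls cut out at most $(n+1)^{d+1}$ subsets of $n$ points, so that here $|\mathcal W|\le(n+1)^{d+2}$. Second, as $v$ ranges over a linear space of dimension $r$, any $N$ fixed comparisons of the form $v(x_i)\le t$ have at most $(N+1)^r$ joint outcomes.

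**The recursion.** Put $Y_i=y_i/\sqrt{D_i}$ and $\mu_i=\theta_i/\sqrt{D_i}$. A *candidate* $k$ consists of a window $R_k$, factors $B_{ki}\in[0,1]$, centers $a_{ki}\in\mathbb R$ and a weight $\pi_k>0$. There are countably many candidates, and $\sum_k\pi_k\le1$. Candidate $k$ estimates $\mu_i$ by $Y_i-B_{ki}(Y_i-a_{ki})$. An unbiased estimate of its risk is $1+S_{ki}(Y_i)$, where

$$S_{ki}(y)=B_{ki}^2(y-a_{ki})^2-2B_{ki}.$$

Start with $w_k=\pi_k$, and do the following for $i=1,\dots,n$.

1. With both sums taken over the candidates whose window contains $i$, form
$$S_i(y)=-8\log\frac{\sum_k w_k\exp\{-S_{ki}(y)/8\}}{\sum_k w_k}.\tag{4}$$
2. Let $g_i$ be the average of the largest and the smallest solutions on $\mathbb R$ of $g^2+2g'=S_i$. Set $\hat\mu_i=Y_i+g_i(Y_i)$.
3. For each $k$ with $i\in R_k$, multiply $w_k$ by $\exp[\{S_i(Y_i)-S_{ki}(Y_i)\}/8]$.

If no window contains $i$, set $\hat\mu_i=Y_i$. Solutions of the equation in Step 2 can blow up, and the main task of Section 3 is to show that some solution does not.

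**The predictor.** The coefficients of $m$ are unbounded, so we locate them with a very noisy copy of the data. Draw $\zeta\sim N(0,I_n)$ independently of $Y$ and put

$$Y^{(0)}=Y+\sqrt n\,\zeta,\qquad Y^{(1)}=Y-\zeta/\sqrt n .$$

These vectors are independent with mean $\mu$. Their coordinates have variances $n+1$ and $\sigma^2=1+1/n$, respectively.

Let $\mathcal B$ be the finite set of vectors $(\lfloor nB_i(v)\rfloor/n)_{i\le n}$ with $v\in\mathcal V$, and let $\mathcal A=\{(m(x_i)/\sqrt{D_i})_{i\le n}:m\in\mathcal M\}$. For $R\in\mathcal W$ and $B\in\mathcal B$, define the semi-inner product $\langle a,b\rangle=\sum_{i\in R}B_i^2a_ib_i$, and fix a maximal orthonormal system $\phi_1,\dots,\phi_r$ in $\mathcal A$. Each $z\in\mathbb Z^r$ gives a candidate with window $R$, factors $B$, center $a=\sum_jz_j\phi_j$ and weight

$$\pi_{R,B,z}=\frac1{|\mathcal W||\mathcal B|}\prod_{j=1}^r\frac{\exp\{-|z_j-\langle Y^{(0)},\phi_j\rangle|/\sqrt n\}}{1+2\sqrt n}.\tag{5}$$

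These weights sum to at most one, because the sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. Run the recursion on $Y^{(1)}/\sigma$ with centers $a/\sigma$, multiply the $i$th output by $\sigma\sqrt{D_i}$, and average over $\zeta$. The result is our predictor $\hat\theta_i$.

*Remark 1.* Steps 1 and 3 are the aggregating algorithm of Vovk (1990), in the form for specialists due to Freund et al. (1997). The expression $g^2+2g'$ and its linearization below go back to Stein (1981). Splitting normal data by added noise is also a known device (Nemirovski, 2000).

*Remark 2.* The areas may be processed in any fixed order. By convexity, averaging over orders preserves the bounds below.

## 3 Theory for Local Composite Estimation

All upper bounds hold for finite $n$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $I(\cdot\,;\cdot)$ for mutual information. The constant $C$ may change from line to line.

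### 3.1 Upper and Lower Bounds for the Local Regret

**Theorem 3.1** *Assume the following:*

*(A1) Model (1) holds with known $D_i>0$, and $n\ge2$.*

*(A2) $\mathcal W$, $\mathcal M$ and $\mathcal V$ do not depend on $y$, and $\mathcal M$ and $\mathcal V$ have finite dimensions $r_1$ and $r_2$.*

*Then $\Delta(\hat\theta)\le\Delta_n$, where*

$$\Delta_n=8\Big(1+\frac1n\Big)\Big\{\log|\mathcal W|+r_1\Big(\frac{\log n}2+4\Big)+r_2\log(n^2+1)\Big\}+\frac{r_1}4+3.\tag{6}$$

**Theorem 3.2** *Assume (A1) and (A2). Suppose that $\mathcal M$ contains the constants, and that $\mathcal W$ contains the set of all areas as well as $N$ disjoint nonempty windows. Then every predictor satisfies $\Delta(\tilde\theta)\ge\{2-o(1)\}\log N$ as $N\to\infty$. The $o(1)$ term depends only on $N$.*

When the covariates are distinct, each single area is a window of the local polynomial case. The two theorems then give the following.

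**Corollary 3.3** *Assume (A1). In the local polynomial case, uniformly over distinct $x_1,\dots,x_n$ and positive $D_1,\dots,D_n$,*

$$\{2-o(1)\}\log n\ \le\ \inf_{\tilde\theta}\Delta(\tilde\theta)\ \le\ \Delta(\hat\theta)\ \le\ C(d,p_1,p_2)\log n .$$

*Remark 3.* The logarithm is not caused by very small windows. By Theorem 3.2 it is already needed for the whole population together with a partition into $n^\epsilon$ cells.

*Remark 4.* Consider the local polynomial case. Let $\omega_i=\chi(|x_i-x|/h)\,b(D_i)$, where $\chi$ is nonincreasing, $b$ is nondecreasing, and both take values in $[0,1]$. Then $\omega$ is a mixture of indicators of windows. Hence the bound $\Delta_n$ also holds when the $i$th term of the MSE is weighted by $\omega_i$, for all such kernels at once. A suitable choice of $b$ gives the ordinary, unstandardized MSE on a window $R$, with remainder $\Delta_n\max_{i\in R}D_i$. Letting $v\to\infty$ in (2) shows that $\mathrm{MSE}_R(\hat\theta)\le \mathrm{MSE}_R(y)+\Delta_n$ for every window and population.

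### 3.2 Analysis of the Recursion

In the two lemmas, $S_k(y)=B_k^2(y-a_k)^2-2B_k$ with $B_k\in[0,1]$, and $k$ ranges over a countable set.

**Lemma 3.4** *Let $Y$ have a density $f$ supported on a compact interval, on which it is continuously differentiable, positive in the interior and zero at the endpoints. Suppose $J=\int f'^2/f<\infty$. For any random index $K$, jointly distributed with $Y$,*

$$-E\,S_K(Y)\le J+8I(Y;K).$$

*Proof.* Write $E_k$ for expectation given $K=k$.

*Step 1: normal coordinates.* Let $z=\Phi^{-1}(\int_{-\infty}^yf)$, and let $Z\sim N(0,1)$ be the corresponding transform of $Y$. Define $\beta$ by $f(y)=\varphi(z)\beta(z)$. Then $\beta=dz/dy$ and $f'/f=\beta'-z\beta$. Integration by parts gives

$$J=E(\beta'-Z\beta)^2=E\beta'^2+E\beta^2,$$

provided the boundary term $z\varphi\beta^2=zf^2/\varphi(z)$ vanishes at $\pm\infty$. It does so at $+\infty$, because $f(y)^2\le\{1-\Phi(z)\}\int_y^\infty f'^2/f$ and $z\{1-\Phi(z)\}\le\varphi(z)$. The other end is symmetric.

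Put $c=(E\beta)^2$ and $b_k=E_k\beta/E\beta$, so that $Eb_K=1$. The Gaussian Poincaré inequality $E\beta'^2\ge\operatorname{Var}\beta$ and Jensen's inequality yield

$$J\ge2E\beta^2-c\ge c\,(2Eb_K^2-1).\tag{7}$$

*Step 2: conditional variances.* Let $s_k=\operatorname{Var}(Y\mid K=k)$ and $t_k=E_kZ^2$. Let $\kappa_k$ be the Kullback–Leibler divergence of the conditional law of $Z$ from $N(0,1)$. Then $Et_K=1$ and $E\kappa_K=I(Y;K)$. Put $\eta(t)=t-1-\log t$. Since normal laws maximize entropy for a given second moment,

$$2\kappa_k\ge\eta(t_k).\tag{8}$$

The entropy of $Y$ given $K=k$ equals

$$-E_k\log f(Y)-\kappa_k=\tfrac12\log2\pi+\tfrac12t_k-E_k\log\beta-\kappa_k ,$$

and it is at most $\frac12\log(2\pi es_k)$. Using $E_k\log\beta\le\log E_k\beta$, we obtain

$$-\log s_k\le 2\kappa_k-\eta(t_k)+\log(cb_k^2/t_k).$$

Let $F(x)=\max_{0\le B\le1}(2B-B^2e^{-x})$. This equals $e^x$ for $x\le0$ and $2-e^{-x}$ for $x>0$. Thus $F$ is increasing and 1-Lipschitz, and $F(x)\le e^x$. By (8),

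$$-E_kS_k(Y)\le F(-\log s_k)\le2\kappa_k-\eta(t_k)+F\{\log(cb_k^2/t_k)\}.\tag{9}$$

*Step 3: an elementary bound.* We claim that for $0<c\le1$ and $b,t>0$,

$$F\{\log(cb^2/t)\}\le c\,(2b^2-2b+2-t)+4\eta(t).\tag{10}$$

For every $\tau>0$ we have $b^2(2-1/\tau)\le2b^2-2b+\tau$, since the difference is $(b-\tau)^2/\tau$.

If $t\ge1$, take $\tau=t/(2t-1)$, so that $2-1/\tau=1/t$. Then (10) follows from $F(x)\le e^x$ and

$$\tau-(2-t)=\frac{2(t-1)^2}{2t-1}\le\frac{2(t-1)^2}t\le4\eta(t).$$

If $t=1-\xi<1$, take $\tau=2-t=1+\xi$. Then $t(2-1/\tau)\le1$, and the Lipschitz property gives

$$F\{\log(cb^2/t)\}\le cb^2(2-1/\tau)+\log\frac{1+\xi}{(1-\xi)(1+2\xi)}.$$

The last term vanishes at $\xi=0$ and has derivative

$$\frac{4\xi+2\xi^2}{(1-\xi)(1+\xi)(1+2\xi)}\le\frac{4\xi}{1-\xi}=\frac d{d\xi}\,4\eta(1-\xi).$$

It is therefore at most $4\eta(t)$, which proves (10).

*Step 4: averaging.* If $c\le1$, then (8), (9) and (10) give

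$$-E_kS_k(Y)\le8\kappa_k+c\,(2b_k^2-2b_k+2-t_k).$$

Average over $K$ and apply (7). If $c>1$, use $F(x+\log c)\le F(x)+\log c$ and then (10) with $c=1$. This gives

$$-ES_K(Y)\le8I(Y;K)+\log c+2Eb_K^2-1 .$$

Since $\log c\le c-1$ and $2Eb_K^2-1\ge1$, inequality (7) again completes the proof. ∎

**Lemma 3.5** *Let $w_k>0$ sum to one, and put $S=-8\log\sum_kw_ke^{-S_k/8}$. The equation $g^2+2g'=S$ has a largest and a smallest solution on $\mathbb R$. Their average $g$ satisfies $g^2+2g'\le S$, and $g$ and $g'$ grow at most polynomially.*

*Proof.* The function $S$ is continuous, and $-2\le S\le S_k+8\log(1/w_k)$ for each $k$.

On a compact interval, let $\lambda$ be the lowest Dirichlet eigenvalue of $-4\,d^2/dy^2+S$. Let $\psi$ be its eigenfunction, positive in the interior, with $\int\psi^2=1$. Give $Y$ the density $\psi^2$, for which $J=4\int\psi'^2$, and let

$$P(K=k\mid Y=y)=q_k(y)=w_k\exp[\{S(y)-S_k(y)\}/8].$$

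Then $S(Y)=S_K(Y)+8\log\{q_K(Y)/w_K\}$. The mean of the logarithm is $I(Y;K)$ plus the divergence of the law of $K$ from $w$. By Lemma 3.4,

$$\lambda=J+ES(Y)\ge J+ES_K(Y)+8I(Y;K)\ge0 .$$

The lowest eigenvalue decreases strictly when the interval is enlarged, so in fact $\lambda>0$ for every interval. Consequently no nonzero solution of $4\psi''=S\psi$ has two zeros.

Let $\psi_N$ be a nonzero solution vanishing at $-N$. Then $g_N=2\psi_N'/\psi_N$ solves $g^2+2g'=S$ on $(-N,\infty)$ and tends to $+\infty$ at $-N$. Solutions cannot cross. Hence $g_N$ decreases with $N$ and lies above every solution defined on $\mathbb R$.

Suppose that a solution $g$ exists on $[y-1,y+1]$ and that $S\le b^2$ there, with $b\ge0$. Then $|g(y)|\le b+2$. Indeed, if $G=-g-b$ exceeded 2 at $y$, it would satisfy $2G'\ge G^2$ and blow up before $y+1$. The same argument run backward bounds $g-b$.

It follows that $g_N$ converges, locally boundedly, to the largest solution on $\mathbb R$. The bound shows that this solution grows at most linearly, and the equation shows that its derivative grows at most quadratically. Reflection gives the smallest solution. The inequality for the average follows from convexity of $g^2+2g'$. ∎

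The construction as a limit also shows that $g$ depends measurably on the weights.

**Proposition 3.6** *If $Y\sim N(\mu,I_n)$, the recursion satisfies, for every $\mu\in\mathbb R^n$ and every candidate $k$,*

$$\sum_{i\in R_k}E(\hat\mu_i-\mu_i)^2\le\sum_{i\in R_k}\{(1-B_{ki})^2+B_{ki}^2(\mu_i-a_{ki})^2\}+8\log\frac1{\pi_k}.$$

*Proof.* By (4), Step 3 of the recursion leaves $\sum_kw_k$ unchanged. Every final weight is therefore at most one. Thus, for all data,

$$\sum_{i\in R_k}\{S_i(Y_i)-S_{ki}(Y_i)\}\le8\log(1/\pi_k).\tag{11}$$

The function $g_i$ depends only on $Y_1,\dots,Y_{i-1}$. Conditionally on these, Stein's identity and Lemma 3.5 apply, and they give $E(\hat\mu_i-\mu_i)^2\le1+ES_i(Y_i)$. Also $1+ES_{ki}(Y_i)=(1-B_{ki})^2+B_{ki}^2(\mu_i-a_{ki})^2$. Take expectations in (11). ∎

### 3.3 Proofs of the Bounds

*Proof of Theorem 3.1.* An element of $\mathcal B$ is determined by the $n^2$ comparisons $v(x_i)\le D_i(n/j-1)$, $1\le i,j\le n$. Hence $|\mathcal B|\le(n^2+1)^{r_2}$.

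Fix $\theta$, $R$, $m$ and $v$. Let $B_i=\lfloor nB_i(v)\rfloor/n$, let $z_j$ be an integer nearest to $\langle\mu,\phi_j\rangle$, and put $a=\sum_jz_j\phi_j$. The vector $\sum_j\langle\mu,\phi_j\rangle\phi_j$ is a nearest point of $\mathcal A$ to $\mu$. By Pythagoras and $B_i\le B_i(v)$,

$$\sum_{i\in R}B_i^2(\mu_i-a_i)^2\le\sum_{i\in R}B_i(v)^2\frac{\{\theta_i-m(x_i)\}^2}{D_i}+\frac{r_1}4 .$$

Moreover $\sigma^2(1-B_i)^2\le\{1-B_i(v)\}^2+3/n$. Apply Proposition 3.6 to $Y^{(1)}/\sigma$ conditionally on $Y^{(0)}$, and then use Jensen's inequality for the average over $\zeta$. This gives

$$\mathrm{MSE}_R(\hat\theta)\le\mathrm{MSE}_R(\theta^{m,v})+3+\frac{r_1}4+8\sigma^2E\log\frac1{\pi_{R,B,z}} .$$

The variance of $\langle Y^{(0)},\phi_j\rangle$ is $(n+1)\sum_{i\in R}B_i^4\phi_{ji}^2\le n+1$. Therefore $E|z_j-\langle Y^{(0)},\phi_j\rangle|\le\frac12+\sqrt{n+1}\le2\sqrt n$. Each factor of the product in (5) thus contributes at most $2+\log(1+2\sqrt n)\le\frac12\log n+4$ to the expected logarithm. This proves (6). ∎

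*Proof of Theorem 3.2.* We use a constrained risk argument of the type in Brown and Low (1996). Write $\Delta=\Delta(\tilde\theta)$ and $\tilde\mu_i=\tilde\theta_i/\sqrt{D_i}$. We may assume $\Delta\le2\log N$.

At $\theta=0$ the oracle has risk zero on the set of all areas. So one of the disjoint windows, say $R$, satisfies $E_0\sum_{i\in R}\tilde\mu_i^2\le\Delta/N$. Define $z$ by $1-\Phi(z)=2N^{-1}\log N$. The event $H=\{\sum_{i\in R}\tilde\mu_i^2>1\}$ has probability at most $1-\Phi(z)$ at $\theta=0$.

Now let $\theta$ be constant on $R$ and zero elsewhere, with $|\mu|=t>1$. The oracle has risk zero on $R$. By the Neyman–Pearson lemma, $P_\theta(H^c)\ge\Phi(z-t)$. Hence $\Delta\ge(t-1)^2\Phi(z-t)$. Take $t=z-\sqrt z$ and use $z^2\sim2\log N$. ∎

## 4 The MSE under the Nonparametric Model

We now let the area means be random. Let $g_{1i}=v(x_i)D_i/\{v(x_i)+D_i\}$ be the MSE of (2) when the true $m$ and $v$ are known. No predictor has a smaller MSE when the random effects are independent and normal.

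**Theorem 4.1** *Assume (A2), assume that (A1) holds conditionally on $\theta$, and assume the following:*

*(A3) $\theta_i=m(x_i)+u_i$, where $Eu_i=0$ and $Eu_i^2=v(x_i)<\infty$.*

*Then, for all $R\in\mathcal W$, $m_0\in\mathcal M$ and $v_0\in\mathcal V$,*

$$\sum_{i\in R}\frac{E(\hat\theta_i-\theta_i)^2-g_{1i}}{D_i}\le\sum_{i\in R}\Big\{\frac{(m-m_0)^2(x_i)}{D_i}+\frac{(v-v_0)^2(x_i)}{D_i^2}\Big\}+\Delta_n .\tag{12}$$

*Proof.* Apply Theorem 3.1 with the pair $(m_0,v_0)$ and average over $\theta$. Write $B=B_i(v)$ and $B_0=B_i(v_0)$. The standardized MSE of $\theta_i^{m_0,v_0}$ is

$$1-B+\frac{(B_0-B)^2}B+B_0^2\,\frac{(m-m_0)^2(x_i)}{D_i}.$$

Here $1-B=g_{1i}/D_i$ and $B_0\le1$. Also $(B_0-B)^2/B=BB_0^2(1/B-1/B_0)^2\le(v-v_0)^2(x_i)/D_i^2$. ∎

*Remark 5.* The random effects may be dependent, may differ in shape, and need no moment beyond the second.

### 4.1 Bandwidth Selection

Consider the local polynomial case with $D_i\ge D_0>0$. Suppose that $m$ and $v$ are Hölder of order $s\le\min(p_1,p_2)+1$ near a point $x$. Suppose also that the ball of radius $h$ about $x$ lies in that neighborhood and contains at least $c_0nh^d$ areas. Take $m_0$ and $v_0$ in (12) to be Taylor polynomials at $x$. The average standardized excess MSE over the ball is then at most

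$$C\Big(h^{2s}+\frac{\log n}{nh^d}\Big),$$

where $C$ depends on $d$, $p_1$, $p_2$, $D_0$, $c_0$ and the Hölder constants. At $h=(n^{-1}\log n)^{1/(2s+d)}$ this is $C(n^{-1}\log n)^{2s/(2s+d)}$, the familiar rate of local adaptation in regression.

The bandwidth enters only the analysis. The same predictor attains this bound at all such points, even when $s$ varies with $x$. No relation between two bandwidths, such as condition (A10) of Mukhopadhyay and Maiti (2006), is needed.

## 5 Theory for Local Empirical Bayes Estimation

We next allow the oracle to choose the shape of the random effect distribution as well. For a probability distribution $G$ on $[-1,1]$, let $\theta_i^{m,v,G}$ be the posterior mean of $\theta_i$ given $y_i$ under the working prior

$$\theta_i=m(x_i)+\sqrt{v(x_i)}\,\tau_i,\qquad\tau_i\sim G.$$

Chen (2026) and Ignatiadis and Kankanala (2026) bound the total regret in location-scale models of this type when the hierarchical model is true. We keep $\theta$ fixed and arbitrary. In this section $n\ge16$ and $\lambda_n=\log n\,(\log\log n)^2$.

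**Theorem 5.1** *Assume (A1) and (A2), and fix $A\ge1$. There is a predictor $\check\theta$ such that*

$$\mathrm{MSE}_R(\check\theta)\le\mathrm{MSE}_R(\theta^{m,v,G})+C_A\lambda_n\{\log|\mathcal W|+(r_1+r_2)\log n+\log^2n\}$$

*for all $\theta\in\mathbb R^n$, $R\in\mathcal W$ and $G$, and all $m\in\mathcal M$ and $v\in\mathcal V$ satisfying*

$$|m(x_i)|\le n^A\sqrt{D_i},\qquad0\le v(x_i)\le AD_i\log n,\qquad i\in R.\tag{13}$$

*The constant $C_A$ depends only on $A$.*

The theorem rests on a version of Proposition 3.6 for arbitrary rules.

**Theorem 5.2** *Let $Y\sim N(\mu,I_n)$.*

*(a) Take countably many windows $R_k$, measurable functions $\delta_{ki}:\mathbb R\to\mathbb R$ and weights $\pi_k>0$ with $\sum_k\pi_k\le1$. There is an estimator $\check\mu$ such that, for all $\mu$ and $k$,*

$$\sum_{i\in R_k}E(\check\mu_i-\mu_i)^2\le\sum_{i\in R_k}E\{\delta_{ki}(Y_i)-\mu_i\}^2+C\lambda_n\log\frac2{\pi_k}.\tag{14}$$

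*(b) There are two such rules, both with the window of all areas, for which every estimator has risk at least $c\log n$ above the better rule at some $\mu$.*

*The constants $C,c>0$ are absolute.*

Thus nonlinear rules cost an additional logarithmic factor, and the factor $\lambda_n$ in (14) is optimal up to $(\log\log n)^2$.

### 5.1 An Information Bound for Posterior Means

**Lemma 5.3** *Let $(K,\Theta)$ take finitely many values, and let $Y=\Theta+Z$ with $Z\sim N(0,1)$ independent of them. There is an absolute constant $C$ such that, for all $L\ge2$,*

$$E\{E(\Theta\mid Y,K)-E(\Theta\mid Y)\}^2\le C(L\log L)^2I(Y;K)+Ce^{-L^2/4}.$$

*Remark 6.* Bounds of this type originate with Jiang and Zhang (2009), whose bound for regularized rules has a cubed logarithm. Chen and Wu (2026) obtain sharp or nearly sharp bounds under compact support or exponential tail conditions, including the same squared iterated logarithm for sub-Gaussian priors. Lemma 5.3 is uniform over all priors.

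*Proof.* Let $f$ and $f_k$ be the marginal and conditional densities of $Y$, with scores $\rho=f'/f$ and $\rho_k=f_k'/f_k$. By Tweedie's formula, $\rho(Y)=-E(Z\mid Y)$ and $\rho_K(Y)=-E(Z\mid Y,K)$. The quantity to be bounded is $E(\rho_K-\rho)^2$.

*Step 1: reduction to a derivative bound.* Fix $k$. Let $\bar G$ be half the sum, and $\nu$ half the difference, of the conditional and marginal laws of $\Theta$. Then $|\nu|\le\bar G$. Let $H(z)=z^2/2$ for $|z|\le L$ and $H(z)=L|z|-L^2/2$ otherwise, and put

$$\tilde\varphi=(2\pi)^{-1/2}e^{-H},\qquad\bar f=\bar G*\varphi,\qquad\tilde f=\bar G*\tilde\varphi,\qquad q=\nu*\varphi=\frac{f_k-f}2 .$$

Then $\tilde f\ge\bar f$, the function $\log\tilde f$ is $L$-Lipschitz, and $\int(\tilde f-\bar f)\le e^{-L^2/2}$.

Call $(y,k)$ bad if $|\rho|>L$, $|\rho_k|>L$ or $\tilde f>2\bar f$. By Jensen's inequality the two scores are sub-Gaussian with variance proxy one. Where $\tilde f>2\bar f$ we have $f_k\le2(\tilde f-\bar f)$. So $(Y,K)$ is bad with probability at most $Ce^{-L^2/2}$. By Cauchy–Schwarz, bad pairs contribute at most $Ce^{-L^2/4}$.

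At any other pair,

$$f_k(\rho_k-\rho)^2\le32\,q'^2/\tilde f+16L^2q^2/\bar f .$$

Indeed, if $f_k\ge\bar f/2$, this follows from $f_k(\rho_k-\rho)=2(q'-\rho q)$. Otherwise $|q|>\bar f/2$, and the left side is at most $2L^2\bar f\le8L^2q^2/\bar f$.

Furthermore $\int q^2/\bar f\le\int(\sqrt{f_k}-\sqrt f)^2\le\int f_k\log(f_k/f)$, and the last integral averages to $I(Y;K)$. It remains to prove

$$\int q'^2/\tilde f\le C(L\log L)^2\int q^2/\tilde f+Ce^{-L^2/2}.\tag{15}$$

*Step 2: a bounded substitute for differentiation.* Let

$$M(\zeta)=L\sum_{j=0}^{N-1}\frac{\tanh^{2j+1}(\zeta/L)}{2j+1},\qquad|\operatorname{Im}\zeta|<\pi L/4 .$$

On this strip $|\tanh(\zeta/L)|<1$, so $|M|\le\Lambda=L(1+\log N)$, and the full series sums to $\zeta$. On the rectangle $|\operatorname{Re}\zeta|\le L$, $|\operatorname{Im}\zeta|\le L/2$, the modulus of $\tanh(\zeta/L)$ is at most an absolute constant smaller than one. Choose $N=\lceil CL^2\rceil$ so that $|\zeta-M(\zeta)|\le CLe^{-L^2/2}$ on that rectangle. Then $\Lambda\le CL\log L$.

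Let $T$ be the Fourier multiplier with symbol $\mathrm iM(\xi)$, where differentiation has symbol $\mathrm i\xi$. For measurable $g$ with Gaussian decay and $|t|\le3L/4$, shifting the contour and applying Plancherel's theorem gives $\|e^{ty}Tg\|_2\le\Lambda\|e^{ty}g\|_2$. Apply this to $q1_{\{y>x\}}$ with $t=-3L/4$ and to $q1_{\{y\le x\}}$ with $t=3L/4$. For every $x$ we obtain

$$\int|Tq|^2e^{-3L|y-x|/2}dy\le2\Lambda^2\int q^2e^{-3L|y-x|/2}dy .$$

Since $\log\tilde f$ is $L$-Lipschitz,

$$\frac4{5L\tilde f(y)}\le\int\frac{e^{-3L|y-x|/2}}{\tilde f(x)}\,dx\le\frac4{L\tilde f(y)} .$$

Integrating the previous inequality against $dx/\tilde f(x)$ therefore gives

$$\int|Tq|^2/\tilde f\le10\Lambda^2\int q^2/\tilde f.\tag{16}$$

*Step 3: the error.* We have $q'-Tq=\nu*r$, where $r=\varphi'-T\varphi$. By Cauchy–Schwarz, $|\nu*r|^2\le\tilde f\cdot\{\bar G*(|r|^2/\tilde\varphi)\}$. Since $H(z)\le L|z|$, Plancherel's theorem gives

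$$\int\frac{|q'-Tq|^2}{\tilde f}\le C\int|r|^2e^{L|z|}dz\le Ce^{L^2/4}\sum_\pm\int|\zeta_\pm-M(\zeta_\pm)|^2e^{-\xi^2}d\xi,$$

where $\zeta_\pm=\xi\pm\mathrm iL/2$. For $|\xi|\le L$ the squared modulus is at most $CL^2e^{-L^2}$, and for $|\xi|>L$ it is at most $C\xi^4$. The right side is thus at most $Ce^{-L^2/2}$. Together with (16), this proves (15). ∎

### 5.2 Proofs of the Empirical Bayes Bounds

*Proof of Theorem 5.2(a).* Replace the weights by $\pi_k'=\pi_k/2$. Add the direct estimator on the window of all areas as candidate $0$, with $\pi_0'=1/2$. Let $\ell_k(t,\mu)$ be the risk on $R_k$ of an estimator $t$. Let $b_k(\mu)$ be the risk of candidate $k$ on $R_k$ plus $C\lambda_n\log(1/\pi'_k)$.

First let $(K,\mu)$ have a prior with finite support, on which $b_K(\mu)<\infty$. We use the chain rule argument familiar from universal prediction (Merhav and Feder, 1998). Put $U_i=1\{i\in R_K\}$ and

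$$t_i=E(\mu_i\mid Y_{\le i},\,U_i=1),\qquad t_i^*=E(\mu_i\mid Y_{\le i},K),$$

with $t_i=0$ if $U_i$ is always zero. The estimator $t$ is a bounded function of $Y$ alone. By orthogonality and the optimality of $t_i^*$,

$$E\,U_i(t_i-\mu_i)^2\le E\,U_i\{\delta_{Ki}(Y_i)-\mu_i\}^2+E\,U_i(t_i-t_i^*)^2 .$$

Apply Lemma 5.3 with $L^2=4\log n$, conditionally on $Y_{<i}$ and $U_i=1$. The last term is at most $C\lambda_nI(Y_i;K\mid Y_{<i},U_i)+C/n$. Since $U_i$ is a function of $K$,

$$\sum_iI(Y_i;K\mid Y_{<i},U_i)\le\sum_iI(Y_i;K\mid Y_{<i})=I(Y;K)\le E\log(1/\pi_K').$$

As $\log(1/\pi_k')\ge\log2$, a large enough constant in $b_k$ gives

$$E\{\ell_K(t,\mu)-b_K(\mu)\}\le0.\tag{17}$$

Now work in the Hilbert space of estimators that are square integrable under $N(0,I_n)$. Consider the sets $\{t:\ell_k(t,\mu)\le b_k(\mu)+\epsilon\}$, for $\epsilon>0$ and $b_k(\mu)<\infty$. They are convex, and closed by Fatou's lemma, hence weakly closed. Those with $k=0$ and $\mu=0$ are bounded, hence weakly compact.

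Any finite number of these sets intersect. Otherwise the separating hyperplane theorem would give a finitely supported prior under which every bounded estimator violates (17). So all of the sets have a common point, and it satisfies (14). ∎

*Proof of Theorem 5.2(b).* We perturb a normal prior, in the spirit of Polyanskiy and Wu (2021). Let the $\mu_i$ be independent with density $\varphi(u)(1\pm\sin\omega u)$, where $\epsilon=e^{-\omega^2/4}=1/(8\sqrt n)$. The marginal densities are $f_\pm=f_0\{1\pm\epsilon\sin(\omega y/2)\}$, where $f_0$ is the $N(0,2)$ density. The two Bayes rules $\delta_\pm(y)=y+f_\pm'/f_\pm$ satisfy $|\delta_+-\delta_-|\ge\epsilon\omega|\cos(\omega y/2)|$.

Each product $f_\pm^{\otimes(n-1)}$ has chi-squared divergence at most $e^{1/64}-1$ from $f_0^{\otimes(n-1)}$, so the minimum of the two products has integral at least $1/2$. Also $f_\pm\ge f_0/2$. For any estimator, the two excess Bayes risks therefore sum to at least

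$$\frac12\sum_i\int(\delta_+-\delta_-)^2(y_i)\min(f_+^{\otimes n},f_-^{\otimes n})\ge\frac{n\epsilon^2\omega^2}8\int\cos^2(\omega y/2)f_0\ge c\log n .$$

Each excess Bayes risk is at most the supremum over $\mu$ of the excess risk over the better rule. ∎

*Proof of Theorem 5.1.* Constants may depend on $A$. Put $s_0=\sqrt{A\log n}$ and $T=s_0+2+4\sqrt{\log n}$. In standardized units the rule for an area is

$$\delta(y)=a+s\,\frac{Q_1}{Q_0},\qquad Q_l=\int\tau^l\exp\{s\tau(y-a)-s^2\tau^2/2\}\,dG(\tau),$$

where $|a|\le n^A$ and $0\le s\le s_0$. Thus $|\delta-a|\le s_0$. For $|y-a|\le T$, the derivatives of $\delta$ in $a$ and $s$ are $O(\log n)$. For each window we discretize the three ingredients.

1. The centers $(a_i)_{i\in R}$ allowed by (13) have an $n^{-3}$-net in the maximum norm with at most $(1+2n^{A+3})^{r_1}$ points.
2. Round each $s_i$ down to a multiple of $n^{-3}$. By the counting bound of Section 2, at most $(1+s_0n^4)^{r_2}$ vectors arise.
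3. Choose $C_1$ with $s_0T+s_0^2/2\le C_1\log n$, so that $Q_0\ge n^{-C_1}$ for $|y-a|\le T$. On this range the Taylor polynomial of the exponential of degree $N=\lceil C\log n\rceil$ has error at most $n^{-C_1-3}$. It is a polynomial in $\tau$ of degree $2N$ whose absolute coefficients sum to at most $n^{C_1}$. Hence two distributions whose first $2N+1$ moments agree within $n^{-2C_1-3}$ give ratios $Q_1/Q_0$ within $6n^{-3}$. So $\exp(C\log^2n)$ representative distributions suffice.

Let $\delta^\circ$ be the discretized rule and $a^\circ$ its center. Then $|\delta^\circ-\delta|\le Cn^{-3}\log n$ when $|y-a^\circ|\le T-1$. Define the candidate $\delta^*$ to equal $\delta^\circ(y)$ on that interval and $y$ elsewhere. We claim that for every real $\mu$, with $Y=\mu+Z$,

$$E\{\delta^*(Y)-\mu\}^2\le E\{\delta(Y)-\mu\}^2+C/n.\tag{18}$$

On the interval, $|\delta(Y)-\mu|\le s_0+T+|Z|$, so the difference of the losses contributes $O(1/n)$. Off the interval, $|\delta(Y)-\mu|\ge4\sqrt{\log n}-|Z|$, while $|\delta^*(Y)-\mu|=|Z|$. There the candidate can be worse only if $|Z|>2\sqrt{\log n}$, and $E[Z^2;|Z|>2\sqrt{\log n}]=O(1/n)$. This proves (18).

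The logarithm of the total number of candidates is at most $\log|\mathcal W|+C(r_1+r_2)\log n+C\log^2n$. Apply Theorem 5.2(a) with equal weights, and sum (18) over $i\in R$. ∎

## 6 Summary

Local composite estimation of small area means is considered under normal sampling errors with known variances. One predictor is shown to match, on every window and for every population, the best polynomial mean and variance functions for that window. The remainder is of order $\log n$, and this order is optimal for every design with distinct covariates. Locally adaptive bounds under the nonparametric mixed model follow without bandwidth selection. Bayes rules of arbitrary shape, subject to (13), are matched with a polylogarithmic remainder.

The guarantees concern sums over windows. They do not assert a vanishing excess MSE for each individual area. The first predictor is explicit but uses many candidates, and the second is only shown to exist. Efficient computation, the best constants, and extensions to estimated design variances and non-normal sampling errors remain open.
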